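# A Short Proof That EXP3++ Handles Both Stochastic and Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result of Seldin & Slivkins (2014): the EXP3++ algorithm has regret at most $4\sqrt{Kt\ln K}$ against an adversary and regret of order $(\ln t)^3$ in a stochastic environment. The algorithm, the range of its parameters, and the additive term in the bound are unchanged, and the best arm need not be unique. We bound the probability of playing a suboptimal arm, on every trajectory, by its intended exploration rate plus one auxiliary weight. The expectation of this weight decays geometrically. The proof uses no tail inequality and no high-probability event, and it gives an explicit leading constant that is independent of the number of arms. A separate argument in the appendix shows that the exponentially large additive term can be made polynomial without changing the algorithm.

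## 1. Introduction

Bubeck & Slivkins (2012) showed that one bandit algorithm can be nearly optimal in both stochastic and adversarial environments. Seldin & Slivkins (2014) achieved this without a known horizon or a switch between modes, by giving each arm of EXP3 (Auer et al., 2002) its own exploration rate. Their main result is a pair of guarantees for this algorithm: an adversarial bound (their Theorem 1) and a stochastic bound for unknown gaps (their Theorem 3). The first follows the usual analysis of EXP3, and the difficulty lies in the second.

The original proof of the stochastic bound quotes a sharpened Bernstein inequality for martingales (their Theorem 9). It uses that inequality to define a sequence of good events and splits the number of plays into four terms (their Lemma 11). It then treats separately the failure of the events, the exploration, and the Gibbs distribution, the last through an estimate of $\sum_t e^{-c\sqrt t}$ (their Lemma 10).

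We replace all three auxiliary results with two elementary inequalities, (4) and (5) below. They concern the weight of a suboptimal arm relative to a best arm, computed at a small learning rate that appears only in the analysis and shifted by a third of the gap. If this weight is at least one, it bounds any probability. If it is less than one, the gap has been detected, so the arm is explored little, and the same weight bounds its Gibbs probability. It therefore suffices to compute one expectation.

Later analyses obtain better rates for other algorithms. Seldin & Lugosi (2017) change the gap estimator of EXP3++ and reach $(\ln t)^2$ with a polynomial additive term, through several layers of concentration bounds. Zimmert & Seldin (2021) reach $\ln t$ with Tsallis-INF, and Lee & Orabona (2025) give a streamlined proof of that result. Both of these proofs assume a unique best arm, and removing the assumption takes further work (Ito, 2021; Jin et al., 2023). We know of no earlier proof of the present theorem other than the original one.

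Several of our ingredients are borrowed. The deterministic lower bound on the exploration is from Seldin & Slivkins (2014). The moment computation is the standard one behind Bernstein's inequality. The closest precedent for applying it directly to a ratio of weights is Cesa-Bianchi & Fischer (1998), whose algorithm actually runs at a small learning rate tuned with a known bound on the gap. Zhan et al. (2025) bound the sampling probabilities of Tsallis-INF by a Lyapunov function of the estimated gap. What we add is inequality (4), which lets one slow, gap-dependent weight control both parts of an algorithm that learns fast and does not know the gap.

## 2. Problem Setting

There are $K\ge2$ arms. In round $t$ the learner plays an arm $A_t$ and sees only its loss $\ell_t^{A_t}$. All losses $\ell_t^a$ lie in $[0,1]$ and do not depend on the learner's actions. The regret is

$$R(t)=\mathbb E\Big[\sum_{s=1}^t\ell_s^{A_s}\Big]-\min_a\mathbb E\Big[\sum_{s=1}^t\ell_s^a\Big].$$

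**Adversarial regime.** The losses form an arbitrary table, fixed before play begins. If the table is random, we condition on it.

**Stochastic regime.** The loss vectors are i.i.d. across rounds, with means $\mu(a)$. Fix any arm $a^*$ of smallest mean and let $\Delta(a)=\mu(a)-\mu(a^*)$. If $N_t(a)$ counts the plays of $a$ in the first $t$ rounds, then

$$R(t)=\sum_a\Delta(a)\,\mathbb E[N_t(a)].\tag{1}$$

**Notation.** We write $\mathbb E_s$ for expectation conditioned on rounds $1,\dots,s-1$, and $\beta_t=\frac12\sqrt{\frac{\ln K}{tK}}$.

## 3. Main Results

The algorithm takes learning rates $\eta_t>0$ and exploration parameters $\xi_t(a)\in[0,\infty]$. Both may depend on the rounds before $t$.

> **Algorithm 1: EXP3++ (Seldin & Slivkins, 2014).** Start with $\tilde L_0(a)=0$. In round $t=1,2,\dots$ set, for every arm $a$,
>
> $$\varepsilon_t(a)=\min\Big\{\frac1{2K},\,\beta_t,\,\xi_t(a)\Big\},\qquad \rho_t(a)=\frac{e^{-\eta_t\tilde L_{t-1}(a)}}{\sum_b e^{-\eta_t\tilde L_{t-1}(b)}},$$
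>
> $$\tilde\rho_t(a)=\Big(1-\sum_b\varepsilon_t(b)\Big)\rho_t(a)+\varepsilon_t(a).$$
>
> Play $A_t\sim\tilde\rho_t$. Set $\tilde\ell_t^a=\ell_t^a\,\mathbb 1\{A_t=a\}/\tilde\rho_t(a)$ and $\tilde L_t(a)=\tilde L_{t-1}(a)+\tilde\ell_t^a$.

### Adversarial Regime

**Theorem 1** (Seldin & Slivkins, 2014, Theorem 1). *Let $\eta_t=\beta_t$. Whatever the exploration parameters, $R(t)\le4\sqrt{Kt\ln K}$ for all $t$.*

### Stochastic Regime

The version EXP3++$^{\text{AVG}}$ uses, for $t\ge2$,

$$\xi_t(a)=\frac{c\ln^2t}{t\,\hat\Delta_{t-1}(a)^2},\qquad\text{where}\quad \hat\Delta_n(a)=\min\Big\{1,\ \frac{\tilde L_n(a)-\min_b\tilde L_n(b)}n\Big\}.$$

Division by zero gives $\infty$, and the first round is played uniformly. Let $t^*$ be the least integer $t\ge2$ such that

$$t\ge\frac{4c^2K\ln^4t}{\ln K},\tag{2}$$

and let $t^*(a)=\max\{t^*,\lceil e^{1/\Delta(a)^2}\rceil\}$. The trivial solution $t=1$ is also implicitly excluded in the original, whose proof uses (2) for all $t\ge t^*$.

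**Theorem 2** (Seldin & Slivkins, 2014, Theorem 3, with an explicit constant). *For every $c\ge18$ and all learning rates $\eta_t\ge\beta_t$, in the stochastic regime EXP3++$^{\text{AVG}}$ has*

$$R(t)\le\sum_{a:\Delta(a)>0}\Big(\frac{10c\ln^3t}{\Delta(a)}+\Delta(a)\,t^*(a)\Big)\qquad\text{for all }t.$$

With $\eta_t=\beta_t$, both theorems hold for the same algorithm. This is the main result. The two statements that follow are supplements and are not used in its proof.

### Other Regimes with a Gap

The proof of Theorem 2 needs a gap only on average over time.

**Corollary 3.** *Take the parameters of Theorem 2. Let the loss vectors be independent across rounds (possibly deterministic), with means $\mu_s(\cdot)$. Suppose that arms $a,a^*$, a number $\delta\in(0,1]$, and an integer $\tau$ satisfy $\sum_{s\le n}(\mu_s(a)-\mu_s(a^*))\ge n\delta$ for all $n\ge\tau$. Then*

$$\mathbb E[N_t(a)]\le\frac{10c\ln^3t}{\delta^2}+\max\big\{t^*,\lceil e^{1/\delta^2}\rceil,\tau\big\}.$$

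This recovers the bounds on the number of plays in the two intermediate regimes of Seldin & Slivkins (2014). These are the moderately contaminated regime, where $\delta=\Delta(a)/2$, and the adversarial regime with a gap (their Lemma 12).

### A Polynomial Additive Term

Seldin & Slivkins (2014) left open whether $e^{1/\Delta(a)^2}$ can be avoided without knowing the horizon. Seldin & Lugosi (2017) showed that it can, with a new gap estimator. In Appendix A we show that the original estimator already suffices. To our knowledge this is new.

**Theorem 4.** *Theorem 2 remains true if $t^*(a)$ is replaced by the least integer $t^\circ(a)=n\ge2$ such that $n\ge\frac{216^2K\ln^2n}{\Delta(a)^4\ln K}$. This integer is $\tilde O(K/\Delta(a)^4)$.*

## 4. Proofs

### The Adversarial Regime

This is the standard potential argument (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1), included for completeness.

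*Proof of Theorem 1.* Let $\Phi_s(\eta)=-\frac1\eta\ln\big(\frac1K\sum_be^{-\eta\tilde L_s(b)}\big)$. By the power mean inequality, $\Phi_s$ is non-increasing in $\eta$. Since $\Phi_0=0$ and $\beta_s$ decreases, every arm $a$ satisfies

$$\sum_{s=1}^t\big(\Phi_s(\beta_s)-\Phi_{s-1}(\beta_s)\big)\le\Phi_t(\beta_t)\le\tilde L_t(a)+\frac{\ln K}{\beta_t}.$$

Using $-\ln y\ge1-y$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$\Phi_s(\beta_s)-\Phi_{s-1}(\beta_s)=-\frac1{\beta_s}\ln\sum_b\rho_s(b)e^{-\beta_s\tilde\ell_s^b}\ge\sum_b\rho_s(b)\Big(\tilde\ell_s^b-\frac{\beta_s}2(\tilde\ell_s^b)^2\Big).$$

We have $\mathbb E_s[\tilde\ell_s^b]=\ell_s^b$ and $\mathbb E_s[(\tilde\ell_s^b)^2]\le1/\tilde\rho_s(b)$, while $\rho_s(b)/2\le\tilde\rho_s(b)\le\rho_s(b)+\beta_s$. So the right side has conditional expectation at least $\mathbb E_s[\ell_s^{A_s}]-2K\beta_s$. Summing and taking expectations gives

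$$R(t)\le2K\sum_{s=1}^t\beta_s+\frac{\ln K}{\beta_t}\le4\sqrt{Kt\ln K}.\qquad\square$$

### The Stochastic Regime

*Proof of Theorem 2.* Fix an arm $a$ with $\delta=\Delta(a)>0$ and a round $t\ge t^*(a)$, and put $\gamma=c\ln^2t/t$. The definition of $t^*$ ensures that

$$\gamma\le\beta_t\qquad\text{and}\qquad\tilde\rho_s(b)\ge\gamma\quad\text{for all arms $b$ and all }s\le t.\tag{3}$$

To check this, note that $x/\ln^4x$ is below $9$ at $x=2$, decreases up to $e^4$, and increases afterwards. Hence $t^*>e^4$ and (2) holds at $t$, which says exactly that $\gamma\le\beta_t$. Inequality (2) also gives $t\ge K/\ln K\ge\sqrt K$, and substituting this back gives $t\ge K\ln K$, that is, $\beta_t\le\frac1{2K}$. For $2\le s\le t$, unimodality of $\ln^2x/x$ on $[1,\infty)$ gives $\xi_s(b)\ge c\ln^2s/s\ge\min\{\frac c2\ln^22,\gamma\}=\gamma$. Thus $\varepsilon_s(b)\ge\gamma$ for these $s$. Round 1 is uniform, so (3) follows.

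Now set $\lambda=\gamma\delta/6$ and define the weight

$$W_s=\exp\Big(\lambda\Big(\frac{s\delta}3-D_s\Big)\Big),\qquad\text{where }D_s=\tilde L_s(a)-\tilde L_s(a^*).$$

**The weight bounds the probability of playing $a$.** On every trajectory,

$$\tilde\rho_t(a)\le W_{t-1}+\frac{9\gamma}{\delta^2}.\tag{4}$$

This is trivial if $W_{t-1}\ge1$. Otherwise $D_{t-1}>(t-1)\delta/3>0$. Then $\hat\Delta_{t-1}(a)\ge\delta/3$, so $\varepsilon_t(a)\le9\gamma/\delta^2$. Also $\eta_t\ge\beta_t\ge\lambda$, so $\rho_t(a)\le e^{-\eta_tD_{t-1}}\le e^{-\lambda D_{t-1}}\le W_{t-1}$. Adding the two bounds gives (4).

**The weight decays in expectation.** For $1\le s\le t$,

$$\mathbb E_s[W_s]\le e^{-\lambda\delta/3}\,W_{s-1}.\tag{5}$$

Indeed, $W_s=W_{s-1}e^{\lambda\delta/3}e^{\lambda X}$, where $X=\tilde\ell_s^{a^*}-\tilde\ell_s^a$ has $\mathbb E_s[X]=-\delta$. By (3), $|X|\le1/\gamma$, so $\mathbb E_s[X^2]\le\mathbb E_s|X|/\gamma\le2/\gamma$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

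$$\mathbb E_s\big[e^{\lambda X}\big]\le1-\lambda\delta+\frac{2\lambda^2}\gamma=1-\frac{2\lambda\delta}3\le e^{-2\lambda\delta/3}.$$

**Summation.** Since $c\ge18$ and $\delta^2\ln t\ge1$, we have $t\lambda\delta/3=\frac c{18}\delta^2\ln^2t\ge\ln t$. Starting from $W_0=1$, (5) gives $\mathbb E[W_{t-1}]\le e^{\lambda\delta/3}/t\le2/t$. By (4),

$$\mathbb P[A_t=a]\le\frac2t+\frac{9c\ln^2t}{t\delta^2}\le\frac{10c\ln^2t}{t\delta^2}.\tag{6}$$

This holds in every round from $t^*(a)$ on. As $\sum_{s=2}^t1/s\le\ln t$, we obtain $\mathbb E[N_t(a)]\le t^*(a)+10c\ln^3t/\delta^2$ for all $t$, and (1) finishes the proof. $\square$

### Other Regimes with a Gap

*Proof of Corollary 3.* Let $t>\max\{t^*,\lceil e^{1/\delta^2}\rceil,\tau\}$ and define $\gamma,\lambda,W_s$ as above. Inequalities (3) and (4) use no distributional assumption. With $d_s=\mu_s(a)-\mu_s(a^*)$, the computation behind (5) gives $\mathbb E_s[W_s]\le e^{\lambda(2\delta/3-d_s)}W_{s-1}$. The numbers $d_s$ are deterministic and $\sum_{s<t}d_s\ge(t-1)\delta$, so again $\mathbb E[W_{t-1}]\le e^{-(t-1)\lambda\delta/3}\le2/t$. Thus (6) holds, and we sum as before. $\square$

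## 5. Discussion

EXP3++ can overplay a suboptimal arm because the gap is underestimated or because the Gibbs distribution has not yet concentrated. Inequality (4) charges both to one weight, so neither needs its own analysis. It also explains why the learning rate matters so little in the stochastic regime: it enters only through $\eta_t\ge\lambda$. We have not improved the power of the logarithm, which comes from summing the exploration rates that the algorithm prescribes.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Bubeck, S. and Cesa-Bianchi, N. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5, 2012.

Bubeck, S. and Slivkins, A. The best of both worlds: stochastic and adversarial bandits. In *COLT*, 2012.

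Cesa-Bianchi, N. and Fischer, P. Finite-time regret bounds for the multiarmed bandit problem. In *ICML*, 1998.

Ito, S. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. In *COLT*, 2021.

Jin, T., Liu, J., and Luo, H. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. arXiv:2302.13534, 2023.

Lee, W.-C. and Orabona, F. A best-of-both-worlds proof for Tsallis-INF without Fenchel conjugates. arXiv:2511.11211, 2025.

Seldin, Y. and Lugosi, G. An improved parametrization and analysis of the EXP3++ algorithm for stochastic and adversarial bandits. In *COLT*, 2017.

Seldin, Y. and Slivkins, A. One practical algorithm for both stochastic and adversarial bandits. In *ICML*, 2014.

Zhan, J., Han, Y., and Zhang, Z. Last-iterate analyses of FTRL with the 1/2-Tsallis entropy in stochastic bandits. arXiv:2510.22819, 2025.

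Zimmert, J. and Seldin, Y. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.

## A. Proof of Theorem 4

The exponential term arises because (3) ignores the extra exploration given to arms with a small estimated gap. Seldin & Slivkins (2014, Appendix D) and Seldin & Lugosi (2017) exploit that exploration through lower confidence bounds on the gap. We instead control the noise only in rounds where the estimated gap is small. In the other rounds the arm is already far enough behind.

Fix $a$ with $\delta=\Delta(a)>0$, and fix $n\ge t^\circ(a)$. It suffices to prove $\mathbb P[A_t=a]\le10c\ln^2t/(t\delta^2)$ for $t=n+1$. As in the verification of (3), now with $x/\ln^2x$, the inequality defining $t^\circ(a)$ holds at $n$ and implies $n\ge\sqrt K$. Therefore

$$n\beta_n\delta^2\ge108\ln n,\qquad n\delta^4\ge108^2K\ln K\ge8000K,\qquad\beta_n\le\frac1{2K}.\tag{7}$$

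In this appendix put

$$u=4n\delta^2,\qquad w_s=\frac{\sqrt{su}}6=\frac\delta3\sqrt{sn},\qquad\gamma=\min\Big\{\beta_n,\frac{c\ln^2u}u\Big\}.$$

Call arm $b$ *far* in round $s\ge2$ if $s\hat\Delta_{s-1}(b)^2>u$, and *near* otherwise. All arms are near in round 1. Which case applies is determined before the round.

**The noise in near rounds.** If $b$ is near in a round $2\le s\le n$, then $\xi_s(b)\ge c\ln^2s/\min\{s,u\}\ge\gamma$, where for $s\le u$ we again use unimodality. So $\tilde\rho_s(b)\ge\gamma$ in every near round $s\le n$. In such a round, for $|\theta|\le\gamma$,

$$\mathbb E_s\big[e^{\theta(\tilde\ell_s^b-\mu(b))}\big]\le e^{-\theta\mu(b)}\Big(1+\theta\mu(b)+\frac{\theta^2}\gamma\Big)\le e^{\theta^2/\gamma}.$$

Let $Z_s(b)$ be the sum of $\tilde\ell_r^b-\mu(b)$ over the rounds $r\le s$ in which $b$ is near. Then $\mathbb E[e^{\theta Z_s(b)}]\le e^{s\theta^2/\gamma}$. For $u/4\le s\le n$ we have $w_s\le s/3$, so we may take $\theta=\pm\gamma w_s/(2s)$. Markov's inequality gives

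$$\mathbb P\big[|Z_s(b)|>w_s\big]\le2e^{-\gamma w_s^2/(4s)}=2e^{-\gamma u/144}.$$

Let $E$ be the event that $|Z_s(b)|\le w_s$ for all arms $b$ and all integers $s\in[u/4,n]$. By (7), $\beta_nu/144\ge3\ln n$. Also $c\ln^2u/144\ge\frac18\ln^2u\ge3\ln u-18$. A union bound and (7) give

$$\mathbb P[\overline E]\le2Kn\Big(\frac1{n^3}+\frac{e^{18}}{u^3}\Big)=\frac{2K}{n^2}+\frac{e^{18}}{32}\cdot\frac K{n\delta^4}\cdot\frac1{n\delta^2}\le\frac{258}{n\delta^2}.\tag{8}$$

**A deterministic induction.** Let $Y_s(b)=\tilde L_s(b)-s\mu(a^*)$. We claim that on $E$, for $0\le s\le n$,

$$Y_s(a^*)=Z_s(a^*)\qquad\text{and}\qquad Y_s(b)-Z_s(b)\ge s\min\{\Delta(b),\delta\}\quad\text{for all }b.\tag{9}$$

This is clear for $s=0$. Assume it for $s-1$. A round in which $b$ is near adds exactly $\Delta(b)$ to $Y(b)-Z(b)$, which preserves (9) for that arm.

Suppose instead that $b$ is far in round $s$. Then $s>u$, and $u\ge12$ by (7), so $s-1\ge u/4$ and $w_s\ge2$. Moreover,

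$$Y_{s-1}(b)-\min_{b'}Y_{s-1}(b')\ge(s-1)\hat\Delta_{s-1}(b)\ge s\hat\Delta_{s-1}(b)-1>6w_s-1.$$

On $E$, the induction hypothesis gives $\min_{b'}Y_{s-1}(b')\ge-w_s$ and $Y_{s-1}(a^*)\le w_s$. Hence $Y_{s-1}(b)>5w_s-1>w_s$, which rules out $b=a^*$. Finally,

$$Y_s(b)-Z_s(b)\ge Y_{s-1}(b)-1-w_s>4w_s-2\ge3w_s\ge s\delta.$$

This proves (9).

**Conclusion.** On $E$, (9) gives $\tilde L_n(a)-\tilde L_n(a^*)\ge n\delta-2w_n=n\delta/3$. Then $\varepsilon_t(a)\le9c\ln^2t/(t\delta^2)$. Also $\rho_t(a)\le e^{-\beta_tn\delta/3}\le1/n$, by (7) and $\beta_t\ge\beta_n/2$. Together with (8), this yields

$$\mathbb P[A_t=a]\le\frac{9c\ln^2t}{t\delta^2}+\frac{259}{n\delta^2}\le\frac{10c\ln^2t}{t\delta^2},$$

where the last step uses $n\ge t/2$ and $c\ln^2t\ge18\ln^2(16000)>518$. $\square$
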